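# A SHORT PROOF OF SIGN CONSISTENCY FOR THE DANTZIG SELECTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gai, Zhu and Lin (2013) introduced Irrepresentable Conditions under which the Dantzig selector recovers the signs of a sparse coefficient vector. We give a short, self-contained proof of their sufficiency result. One finite-sample inequality covers fixed, polynomial and exponential dimension. It needs neither optimality conditions nor uniqueness of the solution, and it dispenses with one of their eigenvalue assumptions. Two of the original statements are false as printed: the range of tuning parameters in exponential dimension, and the rate in fixed dimension. We give counterexamples, prove corrected statements, and show that the corrected range is exact.

*Key words and phrases:* Dantzig selector, Irrepresentable Conditions, moment comparison, sign consistency.

## 1. Introduction

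A basic question about a variable selection method is whether it finds exactly the relevant predictors when the sample is large. For the Lasso (Tibshirani (1996)), Zhao and Yu (2006) and Wainwright (2009) answered it in terms of the correlations between relevant and irrelevant predictors.

For the Dantzig selector (Candès and Tao (2007)), Lounici (2008) obtained sign consistency after thresholding, under a mutual coherence assumption. Gai, Zhu and Lin (2013), hereafter GZL, treated the selector itself under a pair of Irrepresentable Conditions. They construct a primal-dual pair and verify, on the intersection of two events, the four conditions for unique optimality of Asif and Romberg (2010). They then estimate these events in three ways: by the central limit theorem for fixed $p$, by a moment inequality for polynomial $p$, and by a tail inequality of Huang, Ma and Zhang (2008) for exponential $p$. We know of no other proof of their theorems. Uniqueness of the selector is a question in its own right; see Dicker and Lin (2012) and Mousavi and Shen (2017).

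Our proof does not identify the solution. On a single event, *every* feasible vector supported on the true model has the correct signs. We use this fact twice, first for a comparison vector and then for an arbitrary solution, which one inequality confines to the true model. This removes the optimality and uniqueness theory, the second event, and the eigenvalue assumption that controlled that event. One elementary moment bound then serves for all three growth rates of $p$.

The ingredients have precedents. The comparison vector is GZL's, and is analogous to those of Zhao and Yu (2006) and Wainwright (2009). The inequality that confines the support is the certificate argument for $\ell_1$ minimization, a form of weak duality (Fuchs (2004); Candès and Tao (2005)). Bounding the noise and the constraint together by $2\lambda$ is a device of Candès and Tao (2007), and Lounici (2008) used a version of it to treat all solutions at once. The moment bound adapts the classical proof of Khintchine's inequality; Latała (1997) has much sharper estimates.

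Section 2 states the results and matches them with Theorems 1, 3 and 4 of GZL. Section 3 shows that our corrections cannot be avoided, and Section 4 concludes. All proofs are in the Appendix.

## 2. Irrepresentable Conditions and Sign Recovery

Let $y=\mathbf X\beta+\varepsilon$, where $\mathbf X$ is a fixed $n\times p$ matrix with centered columns $X^j$ of length $\sqrt n$. The errors are i.i.d. with mean zero and finite variance, and their law does not depend on $n$. Put $r(b)=\mathbf X^\top(y-\mathbf Xb)$. The Dantzig selector solves

$$\min_b\|b\|_1\quad\text{subject to}\quad\|r(b)\|_\infty\le\lambda.\tag{2.1}$$

A vector that meets the constraint is *feasible*. Least squares fits are feasible, so solutions exist. We write $b=_s\beta$ when $\operatorname{sign}(b)=\operatorname{sign}(\beta)$ coordinatewise, with $\operatorname{sign}(0)=0$.

**Definition 1.** Let $S_\lambda$ be the event that every solution $b$ of (2.1) satisfies $b=_s\beta$. The selector is *strongly sign consistent* if $P(S_\lambda)\to1$ for some deterministic sequence $\lambda=\lambda(n)$.

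Let $T$ be the support of $\beta$, and put $q=|T|\ge1$, $s=\operatorname{sign}(\beta_T)$, $\beta_{\min}=\min_{j\in T}|\beta_j|$ and $C=\mathbf X^\top\mathbf X/n$. Subscripts select coordinates, columns or blocks, and a bar denotes a complement. Fix a set $E$ of $q$ indices with $C_{E,T}$ invertible, and define

$$\mu=C_{T,E}^{-1}s,\qquad z=\operatorname{sign}(\mu),\qquad h=C_{E,T}^{-1}z,\qquad K=n^{-1}\mathbf X_TC_{E,T}^{-1}\mathbf X_E^\top.$$

**Irrepresentable Conditions** (GZL). For a constant $\eta\in(0,1]$,

$$\|C_{\bar T,E}\,\mu\|_\infty<1,\tag{2.2}$$

$$\|C_{\bar E,T}\,h\|_\infty\le1-\eta.\tag{2.3}$$

We keep GZL's labels for the regularity conditions. The constants satisfy $0\le d_1<d_2\le1$, $M_1,M_2,\kappa_1>0$ and, without loss of generality, $\tau_1\ge1$.

- (C1) $q=O(n^{d_1})$.
- (C2) $\beta_{\min}\ge M_1n^{(d_2-1)/2}$.
- (C3) $\|C_{E,T}\,\alpha\|_2^2\ge M_2\|\alpha\|_2^2$ for all $\alpha$.
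- (C4) The eigenvalues of $C_{E,T}^{-1}C_{E,E}C_{T,E}^{-1}$ are at most $\kappa_1$.
- (C5) The eigenvalues of $(I-K)(I-K)^\top$ are at most $\tau_1$.

The errors enter through

$$f(x)=\sup_{\|a\|_2\le1}P(|a^\top\varepsilon|>x),\qquad \sigma_k^2=\max_{1\le j\le k}\frac kj\,\big(\mathbb E\varepsilon_1^{2j}\big)^{1/j},$$

where $j$ and $k$ are positive integers.

**Proposition 1.** *Assume the Irrepresentable Conditions,* (C3) *and* (C5)*, and let*

$$0<2\lambda\sqrt q<n\sqrt{M_2}\,\beta_{\min}.\tag{2.4}$$

*Put $x_n=\eta\lambda/\sqrt{\tau_1n}$. Then, for every $k\ge1$,*

$$1-P(S_\lambda)\le p\,f(x_n)\le p\,(4\sigma_k/x_n)^{2k}.\tag{2.5}$$

The three regimes below correspond to $k=1$, to a fixed $k$, and to $k$ growing with $n$.

### 2.1. Sign recovery with fixed $p$ and $q$

**Theorem 1.** *Let $p$, $\beta$ and $E$ be fixed, let $C\to C^*$ with $C^*_{E,T}$ invertible, and assume the Irrepresentable Conditions. If $\lambda/n\to0$ and $\lambda/n^{(1+c)/2}\to\infty$ for some $0\le c<1$, then*

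$$1-P(S_\lambda)=O(n/\lambda^2)\to0.$$

*If the errors are sub-Gaussian, that is, if (2.6) below holds with $d=2$, then $1-P(S_\lambda)=o(e^{-n^c})$.*

This corresponds to Theorem 1 of GZL, who use the invertibility of $C^*_{E,T}$ in their (A.8). Their condition on the rows of $\mathbf X$ is not needed. They state the exponential rate under finite variance alone, which Example 2 rules out.

### 2.2. Sign recovery when $p$ grows polynomially

**Theorem 2.** *Assume the Irrepresentable Conditions,* (C1)–(C3)*,* (C5)*, and $\mathbb E\varepsilon_1^{2k}<\infty$ for some $k\ge1$. If $\lambda>0$ and $\lambda/\sqrt n=o(n^{(d_2-d_1)/2})$, then*

$$P(S_\lambda)\ge1-O(pn^k/\lambda^{2k}).$$

The right side tends to one when $(\lambda/\sqrt n)^{2k}/p\to\infty$, and such a $\lambda$ is available whenever $p=o(n^{(d_2-d_1)k})$. This is Theorem 3 of GZL in full, with (C4) removed.

### 2.3. Sign recovery when $p$ grows exponentially

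Suppose that, for constants $K_0,C_0>0$ and $1\le d\le2$,

$$P(|\varepsilon_1|>x)\le K_0\exp(-C_0x^d),\qquad x\ge0,\tag{2.6}$$

and that

$$p\le e^{n^{d_3}},\qquad(\log n)^{-I\{d=1\}}(\lambda/\sqrt n)^d\asymp n^{d_4},\qquad0<d_3<d_4<d_2d/2.\tag{2.7}$$

GZL write $O(n^{d_4})$ here. It must be read as an exact order, since an upper bound alone admits $\lambda=0$ and their (A.27) uses the lower bound.

Under (2.7) the shrinkage $\lambda s_jh_j/n$ can exceed $|\beta_j|$. We measure the margin between them by

$$\gamma_n=\min_{j\in T}\big(n|\beta_j|/\lambda-s_jh_j\big).$$

**Theorem 3.** *Assume the Irrepresentable Conditions,* (C1)–(C3)*,* (C5)*, (2.6) and (2.7). Each conclusion below holds with probability at least $1-O(\exp(-c_1n^{d_4}))$, for some $c_1>0$.*

(i) *If $d_4<(d_2-d_1)d/2$, every solution of (2.1) has the signs of $\beta$.*

(ii) *For any $d_4$ in (2.7), if* (C4) *holds and $\liminf\gamma_n>0$, then (2.1) has a solution with the signs of $\beta$. It is the only solution if $\mu$ has no zero entry.*

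(iii) *Conversely, if* (C4) *holds, $\limsup\gamma_n<0$ and $\mu$ has no zero entry, then no solution has the signs of $\beta$.*

Theorem 4 of GZL treats the solution as unique and asserts sign recovery throughout (2.7), with failure probability $O(e^{-n^\delta})$ for $\delta=\min\{d_4-d_3,d_2d/2\}$. Our bound is smaller, because $\delta<d_4$.

The printed assertion is false without a further condition, and Example 1 shows that (i) gives the exact range in which none is needed. The gap is in their (A.28), which takes $\lambda h_j/n=o(|\beta_j|)$ uniformly in $j$ without justification. Whenever that step is valid, (C2) and (2.7) give $\gamma_n\to\infty$. Part (ii) therefore covers every case that their argument reaches, and part (iii) shows that its margin condition is essentially necessary.

## 3. Examples

**Example 1** (the range of $d_4$). Take standard normal errors, which satisfy (2.6) for every $d\in[1,2]$. Fix $0<d_1<d_2\le1$ and $0<d_3<d_2$, and put

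$$m=\lceil n^{d_1}\rceil,\qquad q=m+1,\qquad\ell=\lfloor n^{d_3}\rfloor,\qquad p=\lfloor e^{n^{d_3}}\rfloor.$$

For large $n$ we have $q+\ell<n$ and $2^\ell\le p-q$. Choose orthogonal centered vectors $u_0,\dots,u_m,w_1,\dots,w_\ell$ of length $\sqrt n$, and set

$$X^1=\frac{\sqrt3}2u_0-\frac1{2\sqrt m}\sum_{i=1}^mu_i,\qquad X^{i+1}=u_i\quad(1\le i\le m).$$

Let the remaining columns run through all the vectors $\ell^{-1/2}\sum_i\pm w_i$, with repetitions. Take $E=T=\{1,\dots,q\}$ and $\beta_j=n^{(d_2-1)/2}$ on $T$.

The eigenvalues of $C_{T,T}$ lie in $[1/2,3/2]$, $K$ is an orthogonal projection, and $C_{\bar T,T}=0$. Thus (C1)–(C5) and the Irrepresentable Conditions hold. We show in the Appendix that, on an event of probability tending to one, every $\lambda\ge0$ for which some solution has the signs of $\beta$ satisfies

$$\tfrac12\sqrt\ell\le\lambda/\sqrt n<2n^{(d_2-d_1)/2}.\tag{3.1}$$

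If $d_4\ge(d_2-d_1)d/2$, the choice $\lambda/\sqrt n=2n^{d_4/d}(\log n)^{I\{d=1\}}$ violates (3.1). So the range in Theorem 3(i) cannot be enlarged.

For $d=2$ and $(d_1,d_2,d_3,d_4)=(1/2,1,2/3,3/4)$, the hypotheses of GZL's Theorem 4 hold, yet the interval (3.1) is eventually empty. In this case even a data-dependent $\lambda$ fails.

**Example 2** (the rate for fixed $p$). Let $n$ be a multiple of four, let $\mathbf X$ have two orthogonal centered columns with entries $\pm1$, and let $\beta=(1,0)^\top$. Take symmetric errors with $P(|\varepsilon_1|>x)=x^{-3}$ for $x\ge1$, so that the variance is finite.

Here (2.1) is soft thresholding, and its first coordinate is positive only if $n+(X^1)^\top\varepsilon>\lambda$. The first term of $(X^1)^\top\varepsilon$ is below $-n$ with probability $n^{-3}/2$. Independently, the sum of the other terms is nonpositive with probability at least $1/2$. Hence $1-P(S_\lambda)\ge n^{-3}/4$, which is not $o(e^{-n^c})$ for any $c>0$.

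## 4. Concluding Remarks

The proof gives each assumption one task. Conditions (2.3) and (C5) supply a feasible vector supported on $T$. Conditions (C3) and (2.4) give all such vectors the correct signs. Condition (2.2) forces every solution to be one of them.

We have dealt only with sufficiency of the Irrepresentable Conditions. GZL's results on the necessity of their weak conditions and on estimation after selection are separate questions.

## Appendix: Proofs

**Lemma A.1.** *For $x>0$ and $k\ge1$, $f(x)\le(4\sigma_k/x)^{2k}$. Under (2.6), $f(x)\le\exp(2-c_0x^d)$, where $c_0>0$ depends only on $K_0$, $C_0$ and $d$.*

**Proof.** We may assume $\sigma_k<\infty$. Let $\xi=\varepsilon-\varepsilon'$, with $\varepsilon'$ an independent copy of $\varepsilon$, and let $G$ have i.i.d. $N(0,v)$ entries with $v=16\sigma_k^2/k$. Both $\xi_1$ and $G_1$ are symmetric. For $1\le j\le k$, since $(j/e)^j\le j!\le(2j-1)!!$,

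$$\mathbb E\xi_1^{2j}\le4^j\,\mathbb E\varepsilon_1^{2j}\le(jv/4)^j\le(2j-1)!!\,v^j=\mathbb EG_1^{2j}.$$

Therefore, for $\|a\|_2\le1$,

$$\mathbb E(a^\top\varepsilon)^{2k}\le\mathbb E(a^\top\xi)^{2k}\le\mathbb E(a^\top G)^{2k}\le(2k-1)!!\,v^k\le(kv)^k=(4\sigma_k)^{2k}.$$

The first step is Jensen's inequality. The second is a termwise comparison: monomials with an odd exponent have mean zero, and the others have nonnegative coefficients. The bound $(2k-1)!!\le k^k$ is the arithmetic-geometric mean inequality. Markov's inequality now gives the first claim.

Integrating (2.6) gives $\mathbb E\varepsilon_1^{2j}\le K_0C_0^{-2j/d}\,\Gamma(1+2j/d)\le(Lj^{1/d})^{2j}$ for a constant $L$. As $d\le2$, this yields $\sigma_k\le Lk^{1/d}$. With $k=\lfloor(x/(4eL))^d\rfloor$ we obtain $f(x)\le e^{-2k}$, which is trivially true if $k=0$. So $c_0=2(4eL)^{-d}$ works. ∎

**Proof of Proposition 1.** Define the comparison vector

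$$\tilde\beta_T=\beta_T+n^{-1}C_{E,T}^{-1}(\mathbf X_E^\top\varepsilon-\lambda z),\qquad\tilde\beta_{\bar T}=0.\tag{A.1}$$

Its residual is $(I-K)\varepsilon+(\lambda/n)\mathbf X_Th$, and $\mathbf X_E^\top(I-K)=0$. Hence

$$r_E(\tilde\beta)=\lambda z,\qquad r_{\bar E}(\tilde\beta)=\mathbf X_{\bar E}^\top(I-K)\varepsilon+\lambda C_{\bar E,T}\,h.\tag{A.2}$$

Let $a_j=X^j$ for $j\in E$ and $a_j=(I-K)^\top X^j$ for $j\notin E$, and put

$$\Omega=\Big\{\max_{j\le p}|a_j^\top\varepsilon|\le\eta\lambda\Big\}.$$

By (C5), $\|a_j\|_2^2\le\tau_1n$, so $P(\Omega^c)\le pf(x_n)$. In view of Lemma A.1, it remains to show that $\Omega\subseteq S_\lambda$. We work on $\Omega$, where $\tilde\beta$ is feasible by (A.2) and (2.3).

*Step 1: every feasible $b$ with $b_{\bar T}=0$ has the signs of $\beta$.* The $q$ entries of

$$nC_{E,T}(b_T-\beta_T)=\mathbf X_E^\top\varepsilon-r_E(b)$$

are at most $2\lambda$ in absolute value. By (C3) and (2.4), $\|b_T-\beta_T\|_2\le2\lambda\sqrt q/(n\sqrt{M_2})<\beta_{\min}$, as required. In particular, $\tilde\beta=_s\beta$.

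*Step 2: every solution vanishes off $T$.* Put $g=n^{-1}\mathbf X^\top\mathbf X_E\,\mu$. Then $g_T=s$, and $|g_j|<1$ for $j\notin T$ by (2.2). For every feasible $b$,

$$n\,g^\top(b-\tilde\beta)=\mu^\top\{r_E(\tilde\beta)-r_E(b)\}=\lambda\|\mu\|_1-\mu^\top r_E(b)\ge0.\tag{A.3}$$

If $b$ is a solution, it follows that

$$\|b\|_1\le\|\tilde\beta\|_1=g^\top\tilde\beta\le g^\top b\le\|b\|_1-\sum_{j\notin T}(1-|g_j|)|b_j|.\tag{A.4}$$

Thus $b_{\bar T}=0$, and Step 1 gives $b=_s\beta$. ∎

**Proof of Theorem 1.** For large $n$, (C3) holds because $C^*_{E,T}$ is invertible. The operator norms of $\mathbf X_T$ and $\mathbf X_E$ are at most $\sqrt{nq}$, so that of $K$ is at most $q/\sqrt{M_2}$, which gives (C5). Condition (2.4) follows from $\lambda/n\to0$. Now apply (2.5) with $k=1$. For sub-Gaussian errors, use $f(x_n)\le\exp(2-c_0x_n^2)$ and $x_n^2/n^c\to\infty$. ∎

**Proof of Theorems 2 and 3(i).** In both cases $\lambda/\sqrt n=o(n^{(d_2-d_1)/2})$. By (C1) and (C2), $\lambda\sqrt q/(n\beta_{\min})\to0$, so (2.4) holds for large $n$. Theorem 2 is then (2.5). Under (2.7), $x_n^d$ is at least a constant multiple of $n^{d_4}$, and Lemma A.1 gives

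$$pf(x_n)\le\exp(n^{d_3}+2-c_0x_n^d)=O(\exp(-c_1n^{d_4})).\tag{A.5}$$

This proves Theorem 3(i). ∎

The rest of the Appendix concerns the range in which the printed theorem can fail. Note that (A.2) and (A.3) hold for every $\varepsilon$ and every $\lambda\ge0$.

**Lemma A.2.** *Assume (2.2), and suppose that $\tilde\beta$ is feasible.*

(a) *If $\tilde\beta=_s\beta$, then $\tilde\beta$ is a solution, and it is the only one if $\mu$ has no zero entry.*

(b) *If $\mu$ has no zero entry, any solution $b$ with $b=_s\beta$ equals $\tilde\beta$.*

**Proof.** When $\mu$ has no zero entry, equality in (A.3) forces $r_E(b)=\lambda z=r_E(\tilde\beta)$. If also $b_{\bar T}=0$, then $b=\tilde\beta$, because $C_{E,T}$ is invertible.

In case (a), the chain (A.4) holds for any solution $b$, and must consist of equalities. So $\tilde\beta$ is a solution, $b_{\bar T}=0$, and (A.3) is an equality. The first paragraph gives uniqueness.

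In case (b), for small $t>0$ the vector $b+t(\tilde\beta-b)$ is feasible and has the signs of $\beta$. Its $\ell_1$ norm is therefore $\|b\|_1-t\,g^\top(b-\tilde\beta)$. Minimality of $b$ forces equality in (A.3), so $b=\tilde\beta$. ∎

**Proof of Theorem 3(ii) and (iii).** Choose $\gamma>0$ such that, for large $n$, $\gamma_n>\gamma$ in case (ii) and $\gamma_n<-\gamma$ in case (iii). Let $v_j^\top$, $j\in T$, be the rows of $C_{E,T}^{-1}\mathbf X_E^\top$. By (C4), $\|v_j\|_2^2\le\kappa_1n$. The event $\Omega\cap\{\max_j|v_j^\top\varepsilon|\le\gamma\lambda\}$ thus fails with probability at most

$$pf(x_n)+qf(\gamma\lambda/\sqrt{\kappa_1n})=O(\exp(-c_1n^{d_4})),$$

by the calculation in (A.5), possibly with a smaller $c_1$. On this event $\tilde\beta$ is feasible, and (A.1) gives

$$\Big|\frac n\lambda\min_{j\in T}s_j\tilde\beta_j-\gamma_n\Big|\le\gamma.$$

So $\tilde\beta=_s\beta$ holds in case (ii) and fails in case (iii). Lemma A.2 finishes the proof. ∎

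**Proof of (3.1).** In Example 1, solving $C_{T,T}\,\mu=\mathbf 1$ gives $\mu_1=(4+2\sqrt m)/3$ and $\mu_j=1+\mu_1/(2\sqrt m)$ for $j>1$. These are positive, so $h=\mu$ and $h_1\ge\frac23n^{d_1/2}$. By (A.1),

$$\sqrt n\,\tilde\beta_1=n^{d_2/2}+Z-h_1\lambda/\sqrt n,$$

where $Z\sim N(0,4/3)$ does not depend on $\lambda$. The variables $w_i^\top\varepsilon/\sqrt n$ are independent standard normal, with mean absolute value $\sqrt{2/\pi}>1/2$. Hence, with probability tending to one,

$$Z\le\tfrac13n^{d_2/2}\qquad\text{and}\qquad\max_{j\notin T}|(X^j)^\top\varepsilon|=\ell^{-1/2}\sum_{i=1}^{\ell}|w_i^\top\varepsilon|\ge\tfrac12\sqrt{n\ell}.$$

On this event, suppose that $b=_s\beta$ solves (2.1) for some $\lambda$. For $j\notin T$, orthogonality gives $r_j(b)=(X^j)^\top\varepsilon=r_j(\tilde\beta)$. Feasibility of $b$ then yields the lower bound in (3.1), and shows that $\tilde\beta$ is feasible. By Lemma A.2(b), $\tilde\beta_1=b_1>0$. Thus $h_1\lambda/\sqrt n<\frac43n^{d_2/2}$, which gives the upper bound. ∎
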